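# Efficient estimation of partial linear single index models with distortion measurement errors, and the smoothness threshold 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a partial linear single index model for a conditional mean, in which the response and the linear covariates are multiplied by unknown functions of an observed, independent, scalar confounder. We derive the semiparametric information bound for the linear coefficients and the index, and construct an estimator that attains it. The distorting functions must be positive, bounded away from zero and infinity, and of finite $\nu$-variation for some $\nu<4$. This allows jumps and, on a compact interval, every Hölder exponent $s>1/4$. The law of the confounder is arbitrary, and no mean is required to be nonzero. We assume finite fourth moments, nondegenerate covariates, bounded index covariates with a bounded density, a nonflat link with a Lipschitz derivative, and bounds on the conditional moments of the error. The exponent $1/4$ is sharp. Over Hölder balls with $0<s\le1/4$, no estimator has the efficient expansion uniformly, and the minimax rate is $n^{-4s/(4s+1)}$.

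**Keywords** Covariate adjusted regression · Distorting function · Measurement errors · Minimax rate · Semiparametric efficiency · Single index

## 1 Introduction

Partial linear single index models (PLSiM) combine an interpretable linear part with a nonparametric function of one projection of the remaining covariates:

$$Y=X^\tau\beta_0+g(Z^\tau\theta_0)+\varepsilon,\qquad E(\varepsilon\mid X,Z)=0. \tag{1}$$

Here $X\in R^p$, $Z\in R^q$, the link $g$ is unknown, and $\theta_0$ is a unit vector with $\theta_{0,1}>0$. The case $q=1$ is the partial linear model. For directly observed data, estimators were developed by Carroll et al. (1997), Xia and Härdle (2006) and Liang et al. (2010), among others. Ma and Zhu (2013) treated efficient estimation under heteroscedasticity.

Biomedical measurements are often scaled by a confounder $U$, such as body mass index. Put $W=(W_0,\dots,W_p)^\tau=(Y,X^\tau)^\tau$. We observe $n$ independent copies of $(\tilde W,Z,U)$, where

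$$\tilde W=(\tilde Y,\tilde X^\tau)^\tau=D(U)\circ W,\qquad U\perp\!\!\!\perp(W,Z),\qquad ED(U)=\mathbf 1. \tag{2}$$

The symbol $\circ$ is the entrywise product, and the distorting functions $D=(D_0,\dots,D_p)^\tau$ are unknown.

Şentürk and Müller (2005, 2006) introduced this error structure for linear regression and fitted it by binning. Cui et al. (2009) proposed to divide out estimates of $D$, and found that neither method dominates the other. Model (1)–(2) is due to Zhang et al. (2013). Their Theorems 2 and 3 give root-$n$ asymptotic normality for a minimum average variance estimator. They require three derivatives of $D$, $g$ and several conditional moments, a density of $U$ bounded away from zero, and $EX_r\ne0$ for all $r$.

Later work removed the condition on the means. Delaigle et al. (2016) calibrated by conditional absolute means in nonparametric regression, with twice differentiable distortions. Absolute mean and variance calibrations were developed for linear and partial linear models by Zhang (2019), Zhang and Zhou (2020) and Zhang, Lin and Feng (2020). Closest to our setting, Zhang (2021) combined absolute mean calibration with profile least squares in PLSiM, allowing $Z$ to be distorted as well. Logarithmic calibration (Zhang, Yang and Li 2020) uses a different identifiability condition from (2).

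These papers analyse particular estimators. To our knowledge, neither the smallest attainable covariance in (1)–(2) nor the smoothness of $D$ needed to attain it has been determined. We settle both questions under Conditions (A1)–(A3) of the Appendix on the undistorted variables.

1. We find the information bound. For the index it equals the bound for undistorted data. For $\beta_0$ there is an explicit additional term, which can be arbitrarily many times smaller than the corresponding term under mean or absolute mean calibration.
2. One estimator attains the bound whenever $\log D$ is bounded and has finite $\nu$-variation for some $\nu<4$. It does not use $\nu$, and the law of $U$ is unrestricted.
3. Over Hölder balls of exponent $0<s\le1/4$, the efficient expansion cannot hold uniformly, and the minimax rate is $n^{-4s/(4s+1)}$. In particular, uniform root-$n$ consistency is impossible for $s<1/4$.

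The estimator calibrates within very short blocks of ordered values of $U$. Separate random groups in each block calibrate the residual and the instrument, so that the calibration noise causes no first-order bias. A further correction exploits the independence in (2).

Several tools are borrowed. One-step estimation with a small training sample goes back to Bickel (1982), and the variational treatment of Fisher information to Huber (1964). The threshold $1/4$ is familiar from quadratic functionals (Bickel and Ritov 1988). The rate $n^{-4s/(4s+1)}$ and the use of close pairs are known in variance estimation under random design (Robins et al. 2008; Shen et al. 2020; Aronow and Lopatto 2026). Moment matching was used for lower bounds in variance estimation by Wang et al. (2008) and Shen et al. (2020). Our lower bound needs in addition a mixture of distorted models that is, up to a negligible error, an undistorted PLSiM with a different slope.

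Section 2 gives the estimator and the efficiency results. Section 3 treats rougher distortions. Section 4 compares variances in two examples. Conditions and proofs are in the Appendix.

## 2 Estimation and main results

Write $Z=(Z_1,Z_*^\tau)^\tau$ and $\theta_0/\theta_{0,1}=(1,\alpha_0^\tau)^\tau$. Let $T_\alpha=Z_1+Z_*^\tau\alpha$, $T=T_{\alpha_0}$ and $G(t)=g(\theta_{0,1}t)$. Then $Y=X^\tau\beta_0+G(T)+\varepsilon$, and the parameter is $\gamma_0=(\beta_0^\tau,\alpha_0^\tau)^\tau$. If $q=1$, $\alpha_0$ is absent.

Let $Q$ be the law of $(W,Z)$, let $\mu_r=E|W_r|=E|\tilde W_r|$, and let $e_0,\dots,e_p$ be the coordinate vectors of $R^{p+1}$. For $f(w,z)$ in $\mathcal C=C_c^\infty(R^{1+p+q})$, define

$$\partial_rf=w_r\frac{\partial f}{\partial w_r},\qquad \partial f=(\partial_0f,\dots,\partial_pf)^\tau,\qquad \Lambda f=E\,\partial f(W,Z).$$

Let $\mathcal H_v$ be the closure in $L^2(Q)$ of $\{f\in\mathcal C:\Lambda f=v\}$. It is nonempty by Lemma 2. Define

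$$\rho_r=\text{the element of }\mathcal H_{e_r}\text{ of smallest norm},\qquad \rho=(\rho_0,\dots,\rho_p)^\tau,\qquad R=E\rho\rho^\tau. \tag{3}$$

Thus $\rho_r$ is the least variable statistic that responds to a rescaling of $W_r$ and to no other rescaling. Suppose the scale family generated by $Q$ has a square integrable score $S$, so that $\Lambda f=E(fS)$. Then $R=(ESS^\tau)^{-1}$ and $\rho=RS$. Definition (3) also covers discrete covariates and other cases of infinite Fisher information.

### 2.1 Algorithm for estimation

Put $\ell=\lceil\log n\rceil$ and $m=\lceil\exp\sqrt{\log n}\,\rceil$. Split the sample by index into ten parts. Parts $0,\dots,8$ have $\lfloor n/\ell\rfloor$ observations each, and part 9 has the rest.

To *cut a part into blocks of size $M$*, first discard fewer than $M$ observations by index, so that the size is divisible by $M$. Then sort by $U$, breaking ties by index, and take consecutive groups of $M$.

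We write $\mathbb P$ for the average over the observations currently in use, and $[x]_L$ for coordinatewise clipping to $[-L,L]$. Undefined ratios and inverses are set to zero, and minimizers are chosen measurably.

#### 2.1.1 An initial estimator of $\gamma_0$

Cut part 0 into blocks of size $\lceil n^{1/3}\rceil$. Let $\bar\mu_r=\mathbb P|\tilde W_r|$. Let $\hat W_{ir}$ be $\bar\mu_r\tilde W_{ir}$ divided by the mean of $|\tilde W_r|$ in the block of $i$. Choose $(\bar\beta,\bar\theta,\bar g)$ to minimize

$$\mathbb P\{\hat Y-\hat X^\tau\beta-f(Z^\tau\theta)\}^2 \tag{4}$$

over $|\beta|\le\ell$, $|\theta|=1$ and $f\in C^1(R)$ with $|f|,|f'|,\operatorname{Lip}(f')\le\ell$. Call the residuals $\hat\varepsilon_i$, and set

$$\gamma^{(0)}=(\bar\beta^\tau,\bar\theta_*^\tau/\bar\theta_1)^\tau,\qquad \dot G(z)=\bar\theta_1\bar g'(z^\tau\bar\theta).$$

#### 2.1.2 Estimators of the weight function and of $\rho$

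Both estimators use part 0. Let $\{\varpi_j\}$ be the partition of unity on $R^{p+q}$ formed by tensor products of hat functions with mesh $1/\ell$. Define

$$\frac1{\hat\kappa(x,z)}=\sum_j\hat c_j\varpi_j(x,z),\qquad \hat c_j=\frac{\mathbb P\{\varpi_j(\hat X,Z)\hat\varepsilon^2\}+1/m}{\mathbb P\varpi_j(\hat X,Z)+1/m}. \tag{5}$$

Fix $f_1,f_2,\ldots\in\mathcal C$ whose span is dense in $\mathcal C$ for the norm $\|f\|_\infty+\|\partial f\|_\infty$. Scale them so that all $f_j$, $\partial_rf_j$ and $\partial_l\partial_rf_j$ are bounded by 1 and 1-Lipschitz. Let $\hat\rho_r$ minimize

$$\mathbb Pf^2(\hat W,Z)+m^2|\mathbb P\,\partial f(\hat W,Z)-e_r|^2 \tag{6}$$

over linear combinations $f$ of $f_1,\dots,f_\ell$ with coefficients in $[-\ell,\ell]$.

#### 2.1.3 Estimator of $\gamma_0$

Given a current value $\gamma=(\beta^\tau,\alpha^\tau)^\tau$, cut an unused part into blocks of size $m\ell$. In each block choose at random two disjoint groups of size $m$. Call the other observations *working* observations. Now $\mathbb P$ averages over the working observations, and a block quantity is attached to each working member of its block.

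*Step 1.* For $j=1,2$, let $d^{[j]}_{kr}$ be the mean of $|\tilde W_r|/\bar\mu_r$ over group $j$ of block $k$. For a working observation $i$ in that block, put $W^{[j]}_{ir}=\tilde W_{ir}/d^{[j]}_{kr}$. With $\chi_r(w,z)=|w_r|-\bar\mu_r\hat\rho_r(w,z)$, define

$$\hat\mu_r=\mathbb P|\tilde W_r|-\mathbb P\big\{(d_r^{[2]}-\mathbb Pd_r^{[2]})\chi_r(W^{[1]},Z)\big\},\qquad \check W_{ir}=\frac{\hat\mu_r\,W^{[1]}_{ir}}{\mathbb P|W_r^{[1]}|}. \tag{7}$$

*Step 2.* Divide the line into bins of length $n^{-2/3}$. Let $\Pi$ replace each entry of an array by its mean over the working observations whose $T_\alpha$ lies in the same bin. Put

$$\hat\kappa_i=\hat\kappa(X_i^{[2]},Z_i),\qquad \hat V_i=\begin{pmatrix}[X_i^{[2]}]_\ell\\ \dot G(Z_i)Z_{i*}\end{pmatrix},\qquad A_i=\hat\kappa_i\Big\{\hat V_i-\frac{\Pi(\hat\kappa\hat V)_i}{(\Pi\hat\kappa)_i}\Big\}. \tag{8}$$

*Step 3.* With $\check V=(\check X^\tau,\dot G(Z)Z_*^\tau)^\tau$, update $\gamma$ to

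$$\gamma^+=\gamma+\{\mathbb P(A\check V^\tau)\}^{-1}\mathbb P\{A(\check Y-\check X^\tau\beta)\}. \tag{9}$$

Start from $\gamma^{(0)}$ and apply these steps to parts $1,\dots,9$ in turn. The result is $\hat\gamma=(\hat\beta^\tau,\hat\alpha^\tau)^\tau$. The index estimator is $\hat\theta=(1,\hat\alpha^\tau)^\tau/(1+|\hat\alpha|^2)^{1/2}$.

### 2.2 Asymptotic results for $\hat\beta$ and $\hat\theta$

Let $\sigma^2(X,Z)=E(\varepsilon^2\mid X,Z)$, $\kappa=1/\sigma^2$ and $V=(X^\tau,G'(T)Z_*^\tau)^\tau$. Define

$$h(T)=\frac{E(\kappa V\mid T)}{E(\kappa\mid T)},\qquad A_0=\kappa\{V-h(T)\},\qquad \mathcal I=E(A_0V^\tau).$$

For undistorted data, $A_0\varepsilon$ is the efficient score and $\mathcal I$ is the information matrix (Ma and Zhu 2013).

Let $\Gamma=\operatorname{Cov}D(U)$. Let $B$ be the $(p+q-1)\times(p+1)$ matrix with $(Bv)_r=\beta_{0,r}(v_0-v_r)$ for $1\le r\le p$ and all other rows zero. Put

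$$\zeta=\{D(U)-\mathbf 1\}\circ\{\mathbf 1+\rho(W,Z)\},\qquad \varphi=\mathcal I^{-1}A_0\varepsilon+B\zeta.$$

**Theorem 1** *Under Conditions (A1)–(A4),*

$$\sqrt n(\hat\gamma-\gamma_0)=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_P(1). \tag{10}$$

*Hence $\sqrt n(\hat\gamma-\gamma_0)$ is asymptotically normal with mean zero and covariance*

$$\Sigma=\mathcal I^{-1}+B\{\Gamma\circ(\mathbf 1\mathbf 1^\tau+R)\}B^\tau. \tag{11}$$

*For fixed $Q$, (10) holds uniformly over all laws of $U$ and all $D$ satisfying (2) and (A4) with given constants.*

To state optimality we specify the local alternatives. A *smooth path* $P_t$, $t\downarrow0$, is the law of

$$\big(e^{tR\lambda(U)}\circ D(U)\circ W,\ Z,\ U\big),$$

with the exponential taken entrywise and with the following ingredients.

- The law of $U$ is multiplied by $1+t\varsigma(u)$, where $\varsigma$ is bounded and has mean zero.
- The $R^{p+1}$-valued function $\lambda$ is bounded, has mean zero and has finite $\nu$-variation.
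- Independently of $U$, $(W,Z)$ has a law $Q_t$ satisfying (1) and (A1)–(A3), with parameter $\gamma_0+tc+o(t)$. The path $Q_t$ is differentiable in quadratic mean at $Q$, with score $S_Q$. Moreover, $E(\varepsilon S_Q\mid X,Z)-V^\tau c$ is a function of $T$.

The last requirement is the derivative of the restriction (1). After its distortions are normalized to have mean one, $P_t$ belongs to model (1)–(2). An estimator $\tilde\gamma$ is *regular* if, under $P_{1/\sqrt n}$, the vector $\sqrt n\{\tilde\gamma-\gamma(P_{1/\sqrt n})\}$ has the same limit law for all smooth paths.

**Theorem 2** *Under Conditions (A1)–(A4), $\varphi$ is the efficient influence function for $\gamma_0$, and $\hat\gamma$ is regular. The limit law of every regular estimator is the convolution of $N(0,\Sigma)$ with a probability law.*

*Remark 1* The rows of $B$ for $\alpha_0$ vanish. By the delta method, $\hat\theta$ is therefore as accurate as an efficient estimator computed from the undistorted data. The same holds for $\hat\beta_r$ when $\beta_{0,r}=0$.

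*Remark 2* Efficiency refers to the conditional mean model (1). If $\varepsilon$ were known to be independent of $(X,Z)$, the bound could be smaller. The sample splitting and tuning sequences were chosen for the proofs, and we make no claim about performance in small samples.

## 3 Estimation under rougher distortions

Fix $0<s\le1/4$, $L>0$ and a constant $C_0$ that is sufficiently large in terms of $p$ and $q$. Let $\mathcal P_s$ consist of the laws (1)–(2) with $U\in[0,1]$ such that

$$C_0^{-1}\le D_r\le C_0,\quad |D_r(u)-D_r(u')|\le L|u-u'|^s,\quad |\beta_0|\le C_0,\quad \theta_{0,1}\ge C_0^{-1},$$

and (A1)–(A3) hold with constant $C_0$. Put $r_n=n^{-4s/(4s+1)}$ and $H=\lceil n^{2/(4s+1)}\rceil$.

### 3.1 Algorithm for estimation

The error $\tilde W-W$ has conditional mean zero given $(W,Z)$. We estimate its covariance $\Upsilon=E\tilde W\tilde W^\tau-EWW^\tau$ and then correct for attenuation, as in Hwang (1986) and Liang et al. (1999). The link is removed by differencing, as in Yatchew (1997).

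Split the sample into $\lceil4/s\rceil+2$ parts of equal even size, discarding a bounded number of observations. On the first part, compute $\gamma^{(0)}$ and $\dot G$ as in Sect. 2.1.1.

On the second part, divide $[0,1]$ into $H$ equal cells. Within each cell, form as many disjoint pairs $(i,j)$ as possible, in order of index. With sums taken over all these pairs, define

$$\hat t_{lr}=\mathbb P|\tilde W_l|\,\mathbb P|\tilde W_r|\,\frac{\sum(|\tilde W_{il}\tilde W_{ir}|+|\tilde W_{jl}\tilde W_{jr}|)}{\sum(|\tilde W_{il}\tilde W_{jr}|+|\tilde W_{jl}\tilde W_{ir}|)},\qquad \hat\Upsilon_{lr}=\mathbb P(\tilde W_l\tilde W_r)\Big(1-\frac{\hat t_{lr}}{\mathbb P|\tilde W_l\tilde W_r|}\Big). \tag{12}$$

Each remaining part, of size $N$, gives one update. Sort it by the current $T_\alpha$ and form disjoint consecutive pairs. Put $\langle x,y\rangle=N^{-1}\sum_{\rm pairs}(x_i-x_j)(y_i-y_j)^\tau$ and $\tilde V=(\tilde X^\tau,\dot G(Z)Z_*^\tau)^\tau$. The update is

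$$\gamma^+=\gamma+\big\{\langle\tilde V,\tilde V\rangle-\operatorname{diag}(\hat\Upsilon_{XX},0)\big\}^{-1}\Big\{\langle\tilde V,\tilde Y-\tilde X^\tau\beta\rangle-\begin{pmatrix}\hat\Upsilon_{XY}-\hat\Upsilon_{XX}\beta\\0\end{pmatrix}\Big\}. \tag{13}$$

Call the last iterate $\hat\gamma^\dagger$. Unlike $\hat\gamma$, it uses the value of $s$.

### 3.2 Theoretical properties

**Theorem 3** *Let $0<s\le1/4$.*

(a) *$\hat\gamma^\dagger-\gamma_0=O_P(r_n)$ uniformly over $\mathcal P_s$.*

(b) *There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta_1}\ \sup_{P\in\mathcal P_s}P(|\tilde\beta_1-\beta_{0,1}|\ge cr_n)\ge\tfrac14,$$
*where the infimum is over all estimators. This remains true if $U$ is known to be uniform.*

(c) *There is a law $Q$ satisfying (A1)–(A3) for which no estimator has the expansion (10) uniformly over the members of $\mathcal P_s$ with latent law $Q$ and uniform $U$.*

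*Remark 3* A Hölder function of exponent $s$ on $[0,1]$ has finite $1/s$-variation. Theorems 1 and 3(c) thus show that the efficient expansion can hold at every $Q$, uniformly over Hölder balls of distortions, exactly when $s>1/4$. At $s=1/4$ the rate is still $n^{-1/2}$.

## 4 Examples

*Example 1* Deleting the second term of $\hat\mu_r$ in (7) gives a version of absolute mean calibration that already has optimal regression weights. The proof of Theorem 1, without Step 1.5, then gives (10) with $\rho_r$ replaced by $\rho_r^{\rm abs}=|W_r|/\mu_r-1$. By Lemma 2, the components of $\rho^{\rm abs}-\rho$ are orthogonal to those of $\rho$. The covariance of that estimator therefore exceeds $\Sigma$ by

$$B\{\Gamma\circ\operatorname{Cov}(\rho^{\rm abs}-\rho)\}B^\tau,$$

which is nonnegative definite by the Schur product theorem.

*Example 2* Suppose only $X_1$ is distorted. The distortion then contributes $\beta_{0,1}^2\Gamma_{11}$ times the following factor to the asymptotic variance for $\beta_{0,1}$.

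| Method | General factor | $X_1\sim$ Bernoulli$(\pi)$ | $\log X_1\sim N(0,v)$ |
|---|---|---|---|
| Zhang et al. (2013), Theorem 2 | $EX_1^2/(EX_1)^2$ | $1/\pi$ | $e^v$ |
| Absolute mean calibration | $EX_1^2/\mu_1^2$ | $1/\pi$ | $e^v$ |
| Theorem 1 | $1+R_{11}$ | $1$ | at most $1+v$ |

The last row follows from the cutoff argument in Lemma 2. In the Bernoulli case, $X_1(X_1-1)/\pi=0$ belongs to $\mathcal H_{e_1}$. In the lognormal case, $\log X_1$ belongs to $\mathcal H_{e_1}$.

## A Appendix

We list the conditions, establish four lemmas, and then prove the theorems.

### A.1 Conditions

The following hold for some finite $C_0$.

(A1) $E|X|^4\le C_0$, and the eigenvalues of $E\operatorname{Var}(X\mid Z)$ are at least $1/C_0$.

(A2) Almost surely, $\sigma^2(X,Z)\ge1/C_0$ and $E(\varepsilon^4\mid X,Z)\le C_0$.

(A3) $|Z|\le C_0$, and $Z$ has a Lebesgue density bounded by $C_0$. Also $|g|,|g'|,\operatorname{Lip}(g')\le C_0$ and $Eg'(Z^\tau\theta_0)^2\ge1/C_0$.

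(A4) Each $D_r$ is positive, with $|\log D_r|\le C_0$. For some $\nu\in[2,4)$ and every increasing sequence $(u_j)$ in the range of $U$,
$$\sum_j|\log D_r(u_{j+1})-\log D_r(u_j)|^\nu\le C_0.$$

Condition (A1) identifies $\beta_0$. Invertibility of $\operatorname{Var}(X\mid Z)$ is also used for the initial estimator of Zhang et al. (2013). Condition (A2) holds for every nondegenerate independent error with a finite fourth moment, and it allows heteroscedasticity. In (A3), only the values of $g$ on a compact interval matter. No conditional moment and no density is assumed to be continuous. Condition (A4) excludes distortions that change sign, which Delaigle et al. (2016) considered under smoothness assumptions.

### A.2 Technical lemmas

The positive constants $c$ and $C$ may change from line to line. Write $\|x\|=(\mathbb P|x|^2)^{1/2}$. Write $\|\cdot\|_2$ for the norm of $L^2(Q)$, with estimated functions held fixed. We often use $\ell^C=o(m^c)$ and $m^C=o(n^c)$.

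**Lemma 1** *Under (A1)–(A3), let $V_\alpha=(X^\tau,G'(T_\alpha)Z_*^\tau)^\tau$. For $\alpha$ near $\alpha_0$, the eigenvalues of $E\operatorname{Var}(V_\alpha\mid T_\alpha)$ are bounded away from zero. The neighbourhood and the bound are uniform over $\mathcal P_s$. In particular, $\mathcal I$ is positive definite.*

*Proof* For $v=(v_1^\tau,v_2^\tau)^\tau$, put $\mathcal V(v_1,v_2)=E\operatorname{Var}(v^\tau V_\alpha\mid T_\alpha)$. Conditioning on $Z$ gives $\mathcal V\ge c|v_1|^2$.

The vector $(T_\alpha,Z_*)$ has a bounded density with bounded support. Hence, for $v_2\neq0$,
$$P\{|v_2^\tau Z_*-E(v_2^\tau Z_*\mid T_\alpha)|\le x|v_2|\}\le Cx.$$
By (A3), $P\{|G'(T_\alpha)|\ge c\}\ge c$. Taking $x$ small gives $\mathcal V(0,v_2)\ge c|v_2|^2$. Thus $\mathcal V^{1/2}\ge c|v_2|-C|v_1|$, and the two lower bounds together prove the first claim. Finally, $\mathcal I=E[\kappa\{V-h(T)\}\{V-h(T)\}^\tau]\succeq cE\operatorname{Var}(V\mid T)$. □

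**Lemma 2** *Assume (A1)–(A3).*

(a) *$\Lambda$ maps $\mathcal C$ onto $R^{p+1}$. Moreover, $1\in\mathcal H_0$, $|W_r|/\mu_r\in\mathcal H_{e_r}$, $\rho_r\perp\mathcal H_0$ and $E\rho=0$. For $f\in\mathcal C$, $E(f\rho)=R\Lambda f$.*

(b) *For $\lambda\in R^{p+1}$, the law of $(e^{tR\lambda}\circ W,Z)$ is differentiable in quadratic mean at $t=0$, with score $\lambda^\tau\rho$. Its Hellinger distance from $Q$ is at most $C|t||\lambda|$.*

*Proof* (a) Suppose $v^\tau\Lambda f=0$ for all $f$. Since $\mathcal C$ is invariant under rescaling, $Ef(e^{tv}\circ W,Z)$ is constant in $t$. Then $e^{tv}\circ W$ has the law of $W$, so $e^{tv_r}\mu_r=\mu_r$. As $\mu_r>0$, we get $v=0$. Thus $\Lambda$ is onto.

Each $\mathcal H_v$ is therefore a translate of the closed subspace $\mathcal H_0$, and $\rho_r\perp\mathcal H_0$. If $g_j\in\mathcal C$, $g_j\to f$ in $L^2(Q)$ and $\Lambda g_j\to v$, then correcting $g_j$ by a fixed right inverse of $\Lambda$ shows that $f\in\mathcal H_v$. Choose $f_0\in\mathcal C$ equal to 1 near the origin. Apply this observation to $f_0(\cdot/j)$ and to $(w_r^2+j^{-2})^{1/2}f_0(\cdot/j)/\mu_r$. This gives the two memberships, and hence $E\rho=0$. The last identity holds because $f-\rho^\tau\Lambda f\in\mathcal H_0$.

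(b) Put $v=R\lambda$ and $S=\lambda^\tau\rho$. By (a), $v^\tau\Lambda f=E(fS)$. Applying this to rescaled functions and integrating gives

$$Ef(e^{tv}\circ W,Z)-Ef(W,Z)=\int_0^tE\{f(e^{uv}\circ W,Z)S\}\,du. \tag{14}$$

Both sides integrate $f$ against finite signed measures, so (14) extends to bounded Borel $f$. On the set $\{v\circ w=0\}$ the law does not move, and (14) shows that $S=0$ there almost surely.

Off that set, let $r$ be the first index with $v_rw_r\ne0$. Use the coordinates $x=v_r^{-1}\log|w_r|$ and $y=(e^{-xv}\circ w,z)$. Rescaling becomes $(x,y)\mapsto(x+t,y)$. By (14),
$$E\{a'(x)b(y)\}=E\{a(x)b(y)S\}$$
for $a\in C_c^\infty(R)$ and bounded Borel $b$. Let $a$ range over a countable dense family. It follows that, for almost every $y$, the conditional law $Q_y$ of $x$ has distributional derivative $-SQ_y$.

This derivative is a finite measure, so $Q_y$ has a density $\pi_y$. Consequently $\pi_y$ is absolutely continuous, with $\pi_y'=-S\pi_y$. Differentiating $(\pi_y+\epsilon)^{1/2}$ and letting $\epsilon\downarrow0$ gives
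$$\pi_y^{1/2}(x-t)-\pi_y^{1/2}(x)=\tfrac12\int_0^t(S\pi_y^{1/2})(x-u)\,du.$$
Translation in $x$ is a strongly continuous group of isometries of $L^2(dx\,dQ(y))$. Both assertions follow. □

We record two facts about blocks. Suppose a part is cut into $K$ blocks. Let $\omega_k$ be the largest, over $r$, of the ranges of $\log D_r(U_i)$ in block $k$. The blocks are ordered, so $\sum_k\omega_k^\nu\le C$. Hölder's inequality gives

$$\Omega:=K^{-1}\sum_k\omega_k^2\le CK^{-2/\nu}. \tag{15}$$

On $\mathcal P_s$ the same bound holds with $\nu=1/s$. Next, the mean $\overline{|W_r|}$ of $M$ independent copies of $|W_r|$ satisfies

$$P(\overline{|W_r|}\le\mu_r/2)\le e^{-cM},\qquad E(\overline{|W_r|}-\mu_r)^4\le CM^{-2}. \tag{16}$$

The first bound follows from Markov's inequality and $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The second follows by expanding the fourth power. Both are uniform on $\mathcal P_s$, where the moment bounds keep $\mu_r$ away from zero.

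**Lemma 3** *Put $a=1/6$ under (A1)–(A4), and $a=s/2$ on $\mathcal P_s$. In Sect. 2.1.1,*
$$|\bar\mu-\mu|+\|\hat W-W\|+\|\hat\varepsilon-\varepsilon\|=O_P(n^{-a}).$$
*For every $b<a/3$,*
$$|\gamma^{(0)}-\gamma_0|+\|\dot G(Z)-G'(T)\|_2=O_P(n^{-b}).$$
*On $\mathcal P_s$ these bounds are uniform.*

*Proof* Let $N$ be the size of the part. Clearly $\bar\mu-\mu=O_P(N^{-1/2})$. Given the $U_i$, the latent observations are independent with law $Q$. By (16), with probability tending to one, every $i$ in every block $k$ satisfies
$$|\hat W_{ir}-W_{ir}|\le C|W_{ir}|\big(|\bar\mu_r-\overline{|W_r|}_k|+\omega_k\big).$$
The Cauchy–Schwarz inequality, (15) and (16) give $\|\hat W-W\|=O_P(n^{-1/6}+K^{-1/\nu})=O_P(n^{-a})$.

Put $F(z)=\bar g(z^\tau\bar\theta)-g(z^\tau\theta_0)$ and $\Delta=X^\tau(\bar\beta-\beta_0)+F(Z)$. By (A1), $|\bar\beta-\beta_0|\le C\|\Delta\|_2$.

The possible functions $\Delta/\ell$ consist of a linear term with bounded coefficients and two bounded 1-Lipschitz functions of unit projections of $z$. They can be covered to pointwise accuracy $\epsilon(1+|x|)$ by $\exp(C/\epsilon)$ functions. Their squares and their products with $\varepsilon$ therefore have square integrable envelopes and bounded bracketing entropy integrals. The expected supremum of an empirical process is at most a constant times that integral (van der Vaart 1998, Corollary 19.35). Hence
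$$|\mathbb P(\varepsilon\Delta)|+\big|\|\Delta\|^2-\|\Delta\|_2^2\big|=O_P(\ell^2N^{-1/2})=o_P(n^{-2a}).$$

Write $\epsilon_1=\hat Y-Y-(\hat X-X)^\tau\beta_0$ and $\epsilon_2=(\hat X-X)^\tau(\bar\beta-\beta_0)$. Then $\hat\varepsilon=\varepsilon+\epsilon_1-\Delta-\epsilon_2$. For large $n$ the true parameters are admissible in (4), so
$$\tfrac12\|\Delta+\epsilon_2\|^2\le2\|\epsilon_1\|^2+2\mathbb P(\varepsilon\Delta)+2\|\varepsilon\|\|\epsilon_2\|.$$
Here $\|\epsilon_1\|=O_P(n^{-a})$ and $\|\epsilon_2\|=O_P(n^{-a})\|\Delta\|_2$. Solving the inequality gives $\|\Delta\|_2=O_P(n^{-a})$. The same rate follows for $\bar\beta-\beta_0$, $\|F\|_2$ and $\|\hat\varepsilon-\varepsilon\|$.

Take a cube containing the support of $Z$. On a segment across the cube parallel to an axis, let $F'$ be the derivative along the segment. Integration by parts gives
$$\int(F')^21\{|F|<v\}=\int F'\,d[F]_v\le C\ell v.$$
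Since the density of $Z$ is bounded,
$$\|\nabla F\|_2^2\le C\ell v+C\ell^2\|F\|_2^2/v^2.$$
With $v=n^{-2a/3}$ we obtain $\|\nabla F\|_2=O_P(\ell n^{-a/3})$.

Now $\nabla F=\bar g'(z^\tau\bar\theta)\bar\theta-g'(z^\tau\theta_0)\theta_0$. Its first coordinate is $\dot G-G'(T)$. Its projection orthogonal to $\bar\theta$ has norm $\|g'(Z^\tau\theta_0)\|_2\sin\angle(\bar\theta,\theta_0)$. This proves the second display. □

**Lemma 4** *Assume (A1)–(A4). With probability tending to one, $c\le\hat\kappa\le C$ and $\operatorname{Lip}(\hat\kappa)\le C\ell$. Moreover,*
$$\|\hat\kappa-\kappa\|_2=o_P(1),\qquad \|\hat\rho_r-\rho_r\|_2=o_P(1),\qquad \Lambda\hat\rho_r-e_r=O_P(1/m).$$

*Proof* Put $c_j=\{E(\varpi_j\sigma^2)+1/m\}/(E\varpi_j+1/m)$. These numbers lie between fixed positive constants.

Replacing $(\hat X,\hat\varepsilon)$ by $(X,\varepsilon)$ changes the averages in (5) by $O_P(\ell n^{-1/6})$, uniformly in $j$. The variances of the resulting averages sum over $j$ to at most $C/N$, because $\sum_j\varpi_j^2\le1$. Hence $\sup_j|\hat c_j-c_j|=O_P(m\ell n^{-1/6})=o_P(1)$. This gives the bounds on $\hat\kappa$ and its Lipschitz constant.

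The map $f\mapsto\sum_j\varpi_jE(\varpi_jf)/E\varpi_j$ is an $L^1$ contraction. It converges to the identity on bounded uniformly continuous functions, and hence on $L^1$. The $L^1$ distance between its value at $\sigma^2$ and $\sum_jc_j\varpi_j$ is at most
$$C\sum_j\min(E\varpi_j,1/m)\le C\ell^{2(p+q)}/m+CP\{|(X,Z)|>\ell\}\to0.$$
Boundedness now gives $\|\hat\kappa-\kappa\|_2=o_P(1)$.

Criterion (6) involves $O(\ell^2)$ averages of bounded Lipschitz functions. It therefore differs from $\|f\|_2^2+m^2|\Lambda f-e_r|^2$ by $O_P(m^2\ell^Cn^{-1/6})=o_P(1)$, uniformly in $f$.

By density, $\Lambda$ maps the span of the $f_j$ onto $R^{p+1}$. So the members of the span with $\Lambda f=e_r$ are dense in $\mathcal H_{e_r}$, and each is eventually admissible. Thus
$$\|\hat\rho_r\|_2^2+m^2|\Lambda\hat\rho_r-e_r|^2\le\|\rho_r\|_2^2+o_P(1).$$
This proves the last claim. It also shows that $\hat\rho_r$ is within $O_P(1/m)$ of some $f\in\mathcal H_{e_r}$. For that $f$, $\|f-\rho_r\|_2^2=\|f\|_2^2-\|\rho_r\|_2^2=o_P(1)$. □

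### A.3 Proof of Theorem 1

Put $b=1/19$. We first study one update, conditionally on the earlier parts. It suffices to treat deterministic inputs that satisfy the conclusions of Lemma 4 and
$$|\gamma-\gamma_0|+|\bar\mu-\mu|+\|\dot G-G'(T)\|_2=O(n^{-b}).$$
Let $K$ be the number of blocks and $N=Km(\ell-2)$ the number of working observations. Then $K=n^{1-o(1)}$ and $1/(mK)\le\ell/N$.

*Step 1.1 Represent the calibrated variables.* Generate the groups by assigning labels uniformly at random within each block. The latent observations, listed by block and label, are independent with law $Q$. They are independent of the $U_i$ and of the assignments.

Let $\mathcal U$ be generated by the $U_i$, and let $\mathcal G$ be generated by $\mathcal U$ and this labelled latent array. Given $\mathcal G$, the values of $U$ are assigned to labels uniformly within blocks and independently across blocks.

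Let $\eta^{[j]}_{kr}$ be $\bar\mu_r$ divided by the larger of $\mu_r/2$ and the mean of $|W_r|$ over group $j$ of block $k$. Write $\eta=\eta^{[1]}$. By (16), for large $n$,

$$\eta^{[j]}_{kr}\le3,\qquad E|\log\eta^{[j]}_{kr}|^4\le Cm^{-2}. \tag{17}$$

With probability tending to one, all the group means exceed $\mu_r/2$. On that event,
$$W_{ir}^{[j]}=e^{\delta_{ir}^{[j]}}\eta_{kr}^{[j]}W_{ir},\qquad \delta_{ir}^{[j]}=\log D_r(U_i)-\log\sum_{i'}\pi_{i'}D_r(U_{i'}).$$
The probability weights $\pi_{i'}$ are proportional to $|W_{i'r}|$ on group $j$, and are taken uniform if all these values vanish. They are $\mathcal G$-measurable.

The last logarithm equals $\sum\pi_{i'}\log D_r(U_{i'})+O(\omega_k^2)$. Given $\mathcal G$, the variable $\log D_r(U_i)$ has the same mean for every label in a block. So both $\epsilon_i=\delta^{[j]}_{ir}$ and $\epsilon_i=e^{\delta^{[j]}_{ir}}-1$ satisfy

$$|\epsilon_i|\le C\omega_k,\qquad |E(\epsilon_i\mid\mathcal G)|\le C\omega_k^2, \tag{18}$$

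and they are conditionally independent across blocks.

Let $\bar D_{kr}$ be the mean of $D_r(U_i)$ over the whole block, and put $d^\circ_{kr}=\bar D_{kr}/\eta^{[2]}_{kr}$. The same properties hold for $D_r(U_i)-\bar D_{kr}$ and for $\sum\pi_{i'}D_r(U_{i'})-\bar D_{kr}$. For group 2, the latter equals $\eta^{[2]}_{kr}(d^{[2]}_{kr}-d^\circ_{kr})$ on the event above.

Suppose the $x_i$ are $\mathcal G$-measurable, with $E(|x_i|^2\mid\mathcal U)\le\ell^C$. Given $\mathcal G$, the average $\mathbb P(x\epsilon)$ has mean bounded by $C\mathbb P(|x|\omega^2)$ and variance bounded by $CK^{-1}\mathbb P(|x|^2\omega^2)$. Since $\nu<4$, (15) gives

$$|\mathbb P(x\epsilon)|+\mathbb P(|x|\omega^2)=O_P\{\ell^C(K^{-2/\nu}+K^{-1/2-1/\nu})\}=O_P(n^{-1/2-c}). \tag{19}$$

In particular, $\mathbb PD(U)$ differs by $o_P(n^{-1/2})$ from the average of $D(U)$ over all blocks. Also $\zeta-\{D(U)-\mathbf 1\}$ is centred given $U$. Therefore $\mathbb P\zeta=O_P(N^{-1/2})$.

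*Step 1.2 Show that $\|A-A_0\|=o_P(1)$.* Regard (8) as a function $A(x)$ of the array substituted for $X^{[2]}$. The operator $\Pi$ is a contraction for $\|\cdot\|$, so Lemma 4 gives
$$\max_i|A_i(x)|\le C\ell,\qquad \|A(x)-A(x')\|\le C\ell^2\|x-x'\|.$$
Let $A^*=A(X)$, and let $A^\circ$ be the value at the array $(\eta^{[2]}_{kr}X_{ir})$. Both are $\mathcal G$-measurable. By (17) and (18),

$$\|A-A^\circ\|=O_P(\ell^2K^{-1/\nu}),\qquad \|A-A^*\|=O_P(\ell^2m^{-1/2}). \tag{20}$$

It is thus enough to consider $A^*$, for which $\hat\kappa$ and $\hat V$ are evaluated at the true $X$. The linear map $f\mapsto\hat\kappa\{f-\Pi(\hat\kappa f)/\Pi\hat\kappa\}$ has bounded norm and annihilates arrays that are constant on bins. Apply it to
$$\hat V=(\hat V-V)+h(T)+A_0/\kappa.$$
The first term has norm $o_P(1)$. The image of the second is $o_P(1)$, because $h$ can be approximated in $L^2$ by a Lipschitz function, and $T$ varies by $o(1)$ within each bin. For the third, $\|\hat\kappa A_0/\kappa-A_0\|=o_P(1)$. It remains to prove $\|\Pi A_0\|=o_P(1)$.

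Let $\psi(z)=E(A_0\mid Z=z)f_Z(z)$, where $f_Z$ is the density of $Z$. Then
$$E|E(A_0\mid T_\alpha)|=\int\Big|\int\psi(t-z_*^\tau\alpha,z_*)\,dz_*\Big|\,dt.$$
Approximating $\psi$ in $L^1$ by continuous functions of compact support shows that this is continuous in $\alpha$. It vanishes at $\alpha_0$. Since $E|A_0|^4<\infty$, we conclude that $\|E(A_0\mid T_\alpha)\|_2\to0$.

Put $A'=A_0-E(A_0\mid T_\alpha)$, and let $N_i$ be the number of observations in the bin of $i$. There are $O(n^{2/3})$ occupied bins. Conditioning on the values of $T_\alpha$ and using the Cauchy–Schwarz inequality, we get
$$E\|\Pi A'\|^2=E\Big(\frac1N\sum_i\frac{|A_i'|^2}{N_i}\Big)\le C(n^{2/3}/N)^{1/2}\to0.$$

*Step 1.3 Remove the variation of $D$ within blocks.* By (19),
$$\mathbb P|W_r^{[1]}|=\mathbb P(\eta_r|W_r|)+o_P(n^{-1/2}).$$
Next, $\mathbb P(AW_r^{[1]})-\mathbb P(A\eta_rW_r)$ equals
$$\mathbb P\{A^\circ\eta_rW_r(e^{\delta_r^{[1]}}-1)\}+\mathbb P\{(A-A^\circ)\eta_rW_r(e^{\delta_r^{[1]}}-1)\}.$$
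The first term is $o_P(n^{-1/2})$ by (19). The second is $O_P(\ell^2K^{-2/\nu})=o_P(n^{-1/2})$ by (20) and the Cauchy–Schwarz inequality.

Taylor expansion in the logarithmic scales, with $\partial_r|w_r|=|w_r|$, gives
$$\chi_r(W^{[1]},Z)=\chi_r(\eta\circ W,Z)+\partial\chi_r(\eta\circ W,Z)^\tau\delta^{[1]}+O\{\ell^2(1+|W|)\omega^2\}.$$
Insert this and $d_r^{[2]}=d_r^\circ+\epsilon/\eta_r^{[2]}$ into $\mathbb P(d_r^{[2]}\chi_r)$, $\mathbb Pd_r^{[2]}$ and $\mathbb P\chi_r$. Every term containing $\delta^{[1]}$, $\epsilon$ or $\omega^2$ is covered by (19). Hence

$$\hat\mu_r=\mathbb P(D_r|W_r|)-\mathbb P\{(d_r^\circ-\mathbb Pd_r^\circ)\chi_r(\eta\circ W,Z)\}+o_P(n^{-1/2}). \tag{21}$$

*Step 1.4 Factor out the calibration noise.* Let $F_k$ be the mean of $AW_r$ over the working observations in block $k$, and let $\bar F$ be the mean of the $F_k$. Then
$$\mathbb P(A\eta_rW_r)-\mathbb P\eta_r\,\mathbb P(AW_r)=K^{-1}\sum_k(\eta_{kr}-E\eta_{kr})(F_k-\bar F).$$
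The $\eta_k$ are independent and identically distributed. They are independent of all the $F_k$, since $A$ does not use the latent variables of group 1. By (17), the conditional second moment of the right side is at most
$$\frac{C\ell}N\cdot\frac1K\sum_k|F_k-\bar F|^2.$$

With $A^*$ in place of $A$, the variables $A_i^*W_{ir}$ are exchangeable over the working observations. The variance formula for sampling without replacement then bounds the expectation of the last average by $C\ell^2/m$. Returning to $A$ at most doubles that average and adds
$$2\mathbb P(|A-A^*|^2W_r^2)\le C\ell\|A-A^*\|\|W_r^2\|=O_P(\ell^3m^{-1/2}).$$
The conditional second moment is thus $o_P(1/N)$. The same argument applies to $|W_r|$ in place of $AW_r$. Together with Step 1.3, this gives

$$\mathbb P(AW_r^{[1]})=\mathbb P\eta_r\,\mathbb P(AW_r)+o_P(N^{-1/2}),\qquad \mathbb P|W_r^{[1]}|=\mathbb P\eta_r\,\mathbb P|W_r|+o_P(N^{-1/2}). \tag{22}$$

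*Step 1.5 Expand $\hat\mu_r$.* Let $\Xi_k$ be the working mean in block $k$ of $\chi_r(\eta_k\circ W,Z)-\chi_r(W,Z)$. Given $\eta_k$, its variance is at most $C\ell^4|\log\eta_k|^2/m$, and its mean is
$$(\mu_re_r-\bar\mu_r\Lambda\hat\rho_r)^\tau\log\eta_k+O(\ell^2|\log\eta_k|^2).$$
The coefficient vector is $O(1/m)$, so $E\Xi_k^2\le C\ell^4/m^2$.

The $\Xi_k$ are independent, identically distributed and independent of $d^\circ$. The weights $d^\circ_{kr}-\mathbb Pd_r^\circ$ sum to zero. So the contribution of the $\Xi_k$ to (21) has second moment $O\{\ell^4/(m^2K)\}=o(1/N)$.

In what remains of (21), we may centre $\chi_r(W,Z)$ at its expectation. By Lemma 4, the centred function tends in $L^2(Q)$ to $|W_r|-\mu_r-\mu_r\rho_r$. Also $\|d_r^\circ-\mathbb Pd_r^\circ-(D_r-1)\|=o_P(1)$. These weights are independent of the working latent observations. A conditional variance calculation therefore gives
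$$\begin{aligned}\hat\mu_r&=\mathbb P(D_r|W_r|)-\mathbb P\{(D_r-1)(|W_r|-\mu_r-\mu_r\rho_r)\}+o_P(N^{-1/2})\\&=\mathbb P|W_r|+\mu_r\mathbb P\zeta_r+o_P(N^{-1/2}).\end{aligned}$$
Combine this with (7) and (22). The factor $\mathbb P\eta_r=1+o_P(1)$ cancels, leaving

$$\mathbb P(A\check W_r)=(1+\mathbb P\zeta_r)\,\mathbb P(AW_r)+o_P(N^{-1/2}). \tag{23}$$

*Step 1.6 Iterate.* By (A3),

$$Y-X^\tau\beta=\varepsilon+V^\tau(\gamma_0-\gamma)+G(T_\alpha)+O(|\gamma-\gamma_0|^2). \tag{24}$$

Since $\Pi A=0$ and $\|A\|=O_P(1)$, we have $\mathbb P\{AG(T_\alpha)\}=O_P(n^{-2/3})$. The array $A$ does not use the working responses. Conditioning on all other variables and using (A2) and Step 1.2 gives $\mathbb P(A\varepsilon)=\mathbb P(A_0\varepsilon)+o_P(N^{-1/2})$.

Step 1.2 also gives $\mathbb P(AV^\tau)\to\mathcal I$ and $\mathbb P(AY)\to E(A_0X^\tau)\beta_0$ in probability. Hence (23) yields
$$\mathbb P\{A(\check Y-\check X^\tau\beta)\}=\mathbb P\{A(Y-X^\tau\beta)\}+\mathcal IB\,\mathbb P\zeta+o_P(N^{-1/2})$$
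and $\mathbb P(A\check V^\tau)=\mathbb P(AV^\tau)+O_P(n^{-b})$. Substituting into (9), we obtain
$$\gamma^+-\gamma_0=\mathbb P\varphi+O_P(n^{-b}|\gamma-\gamma_0|)+o_P(N^{-1/2}).$$

By induction, the error after $j\le8$ updates is $O_P(n^{-(j+1)/19})$. In the ninth update, the middle term is $O_P(n^{-10/19})=o_P(n^{-1/2})$, and $N/n\to1$.

Finally, $\mathbb P\varphi$ may be replaced by the full sample average with error $o_P(n^{-1/2})$. For the summand $B\{D(U)-\mathbf 1\}$, this follows from the end of Step 1.1. For the rest of $\varphi$, which is centred given $U$, it follows by computing the conditional variance. This proves (10).

Independence in (2), together with $E\rho=0$, gives $E\varphi\varphi^\tau=\Sigma$. All the bounds above depend on $D$ and the law of $U$ only through the constants in (A4). This proves uniformity. □

### A.4 Proof of Theorem 2

*Step 2.1 Differentiate along a smooth path.* Given $U=u$, the path is the image of $Q_t$ under rescaling by $e^{tR\lambda(u)}$. Rescaling preserves $L^2$ distances between root densities. It acts continuously at $t=0$ on $S_Q\,dQ^{1/2}$, as one sees from Lemma 2(b) after approximating $S_Q$ by members of $\mathcal C$. The two scores therefore add.

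The conditional Hellinger distance from $Q$ is $O(t)$, uniformly in $u$. By dominated convergence, $P_t$ is differentiable in quadratic mean, with score
$$S=S_Q+\varsigma(U)+\lambda(U)^\tau\rho.$$

The mean of the $r$th distortion along the path is
$$n_r(t)=1+tE[D_r(U)\{\varsigma(U)+(R\lambda(U))_r\}]+o(t)=1+tE(\zeta_rS)+o(t).$$
Normalization multiplies $\beta_r$ by $n_0(t)/n_r(t)$ and leaves $\alpha$ unchanged. Thus the derivative of $\gamma(P_t)$ is $c+BE(\zeta S)$.

Since $E(A_0\mid T)=0$, we have $E(A_0\varepsilon S)=E(A_0\varepsilon S_Q)=\mathcal Ic$. Therefore

$$\gamma(P_t)=\gamma_0+tE(\varphi S)+o(t). \tag{25}$$

*Step 2.2 Construct least favourable paths.* Fix $c=(c_\beta^\tau,c_\alpha^\tau)^\tau$. Choose $u_t\in C_c^\infty(R)$ with $u_t(T)\to-c^\tau h(T)$ in $L^2$ and $t\operatorname{Lip}(u_t)\to0$. Put
$$\Delta_t=tX^\tau c_\beta+(G+tu_t)(T+tZ_*^\tau c_\alpha)-G(T).$$
Then $\Delta_t/t\to c^\tau\{V-h(T)\}$ in $L^2$. For large $M$, define
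$$\varepsilon_M=\frac{[\varepsilon]_M-E([\varepsilon]_M\mid X,Z)}{E(\varepsilon[\varepsilon]_M\mid X,Z)}.$$
By (A2), $|\varepsilon_M|\le C_1M$ for a constant $C_1$, and $E\{(\varepsilon_M-\kappa\varepsilon)^2\mid X,Z\}\to0$ uniformly as $M\to\infty$.

The variables $(\Delta_t/t)^2$ are uniformly integrable as $t\to0$. We can therefore let $M=M_t\to\infty$ so slowly that $P\{|\Delta_t|>1/(2C_1M_t)\}=o(t^2)$.

Keep the law of $(X,Z)$ fixed. Where $|\Delta_t|\le1/(2C_1M_t)$, multiply the conditional law of $Y$ by $1+\Delta_t\varepsilon_{M_t}$. Elsewhere, shift $Y$ by $\Delta_t$. In both cases the conditional mean increases by exactly $\Delta_t$.

The multiplier lies in $[1/2,3/2]$. So the resulting $Q_t$ satisfies (1) and (A1)–(A3), with parameter $\gamma_0+tc$. The shifted set has probability $o(t^2)$, and $\Delta_t\varepsilon_{M_t}/t\to c^\tau A_0\varepsilon$ in $L^2$. Hence $Q_t$ is differentiable in quadratic mean with score $S_Q=c^\tau A_0\varepsilon$. This score satisfies $E(\varepsilon S_Q\mid X,Z)=c^\tau\{V-h(T)\}$.

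Now take $\varsigma=v^\tau(D-\mathbf 1)$ and $\lambda=v\circ(D-\mathbf 1)$, with $v\in R^{p+1}$. We obtain a smooth path with score $c^\tau A_0\varepsilon+v^\tau\zeta$.

*Step 2.3 Conclude.* These scores form a linear space containing the components of $\varphi$. By (25), $\varphi$ is the efficient influence function.

The convolution theorem (van der Vaart 1998, Theorem 25.20) applies to a parameter that is differentiable relative to a linear tangent set. It states that every regular limit law has as a convolution factor the centred normal law whose covariance is that of the efficient influence function. This gives the last assertion. Regularity of $\hat\gamma$ follows from (10), (25) and Le Cam's third lemma. □

### A.5 Proof of Theorem 3

In Steps 3.1 and 3.2, all bounds are uniform over $\mathcal P_s$, and $N\asymp n$ is the size of a part.

*Step 3.1 Show that $\hat\Upsilon-\Upsilon=O_P(r_n)$.* Let $N'$ be $N$ minus the number of occupied cells. There are at least $N'/2$ pairs. By concavity and $H\ge N$,
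$$EN'\ge N-H\{1-(1-1/H)^N\}\ge cN^2/H\ge cr_n^{-2}.$$
Deleting an observation changes $N'$ only if that observation shares its cell, and then by one. At most $2N'$ observations share a cell. The Efron–Stein inequality gives $\operatorname{Var}N'\le2EN'$. So there are at least $cr_n^{-2}$ pairs with probability tending to one.

Put $t=E|W_lW_r|$. Given the $U_i$, the pairs are independent. The numerator and denominator summands in (12) have bounded variances, and their means are
$$t(D_{il}D_{ir}+D_{jl}D_{jr})\quad\text{and}\quad\mu_l\mu_r(D_{il}D_{jr}+D_{jl}D_{ir}),$$
where $D_{il}=D_l(U_i)$. The two brackets are bounded away from zero. They differ by $(D_{il}-D_{jl})(D_{ir}-D_{jr})=O(H^{-2s})=O(r_n)$. Hence $\hat t_{lr}-t=O_P(r_n)$.

Let $x=E\tilde W_l\tilde W_r$ and $y=E|\tilde W_l\tilde W_r|$, with sample versions $\hat x$ and $\hat y$. If $y=0$, then $\hat\Upsilon_{lr}=\Upsilon_{lr}=0$. Otherwise $EW_lW_r=tx/y$ and $t/y\le C_0^2$. Since $|\hat x|\le\hat y$,
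$$|\hat t_{lr}\hat x/\hat y-tx/y|\le|\hat t_{lr}-t|+(t/y)(|\hat x-x|+|\hat y-y|)=O_P(r_n).$$

*Step 3.2 Prove (a).* Use Lemma 3 with $b=s/7$, and condition on the earlier parts. Put $\dot V=(X^\tau,\dot G(Z)Z_*^\tau)^\tau$. Its fourth moment is bounded, since $E|\dot G-G'(T)|^4=O(\ell^2n^{-2b})$.

Given the latent data, the pairing is fixed and the $\tilde W_i-W_i$ are independent and centred. The average of their outer products is $\Upsilon+O_P(n^{-1/2})$. All other terms involving them in (13) are $O_P(n^{-1/2})$, by their conditional variances. The two braces in (13) therefore equal
$$\langle\dot V,\dot V\rangle+O_P(r_n)\quad\text{and}\quad\langle\dot V,Y-X^\tau\beta\rangle+O_P(r_n).$$

Given the values of $T_\alpha$, the matrix $\langle V_\alpha,V_\alpha\rangle$ has mean at least $\mathbb P\operatorname{Var}(V_\alpha\mid T_\alpha)$ and fluctuation $O_P(n^{-1/2})$. Also $\|\dot V-V_\alpha\|=o_P(1)$. By Lemma 1, the inverse in (13) is $O_P(1)$.

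We have $\langle\dot V,\varepsilon\rangle=O_P(n^{-1/2})$ and $\langle\dot V,\dot V-V\rangle=O_P(n^{-b})$. The within-pair gaps of $T_\alpha$ have a bounded sum, so
$$|\langle\dot V,G(T_\alpha)\rangle|\le C\max_i|\dot V_i|/N=O_P(n^{-3/4}).$$
Now (24) gives $\gamma^+-\gamma_0=O_P(r_n+n^{-b}|\gamma-\gamma_0|)$. Since $b\lceil4/s\rceil>1/2$, part (a) follows by induction.

*Step 3.3 Construct a random distortion.* Fix an integer $J\ge2$. Gauss–Hermite quadrature with $J+1$ nodes gives a symmetric law, with positive weights, that matches the moments of $N(0,1)$ up to order $J$. Add a small multiple of the uniform law on an interval $[-M,M]$ containing the nodes. Restore the moments of orders $0,\dots,J$ by solving the Vandermonde system for the weights, which remain positive and symmetric.

The resulting law dominates a multiple of Lebesgue measure on $[-M,M]$, so its quantile function $q_*$ is Lipschitz. Put $\Phi(x)=q_*\{2\operatorname{dist}(x,\mathbb Z)\}$. Then $\Phi(x+1/2)=-\Phi(x)$.

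Let $\Theta_0,\dots,\Theta_{H-1}$ be independent and uniform on $R/\mathbb Z$, and set $\Theta_{k+H}=\Theta_k+1/2$. For $0\le k<2H$ and $0\le t\le1$, define
$$\xi\Big(\frac{k+t}{2H}\Big)=\Phi\{\Theta_k+t\operatorname{frac}(\Theta_{k+1}-\Theta_k)\}.$$
The argument of $\Phi$ is uniform modulo one. The function $\xi$ thus has the following properties.

- Every $\xi(u)$ has the moment matching law just constructed.
- $\int_0^1\xi=0$, because $\xi(u+1/2)=-\xi(u)$.
- $|\xi|\le M$ and $\operatorname{Lip}(\xi)\le CH$, so its $s$-Hölder constant is at most $CH^s$.
- Call $u$ and $u'$ neighbours if $\operatorname{dist}(u-u',\mathbb Z/2)\le1/H$. Then $\xi(u)$ is independent of the collection of values of $\xi$ at points that are not neighbours of $u$.

*Step 3.4 Bound the divergence of the mixture.* Let $U$ be uniform on $[0,1]$ and $Z$ uniform on $[0,1]^q$. Let $X'$ be standard exponential, $Y'\sim N(1,1)$, and $X_2,\dots,X_p$ standard normal. Take all these variables independent. Let $Q$ be the law with
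$$X_1=(1+Z_1)X',\qquad Y=(1+Z_1)Y'.$$
It satisfies (A1)–(A3), with $\beta_0=0$, $T=Z_1$ and $G(T)=1+T$.

Put $\delta=c_1H^{-s}$, where $c_1>0$ is small. In both constructions below, $D_0$ and $D_1$ are functions of $\xi(U)$ that lie within $C\delta$ of one, and the other distortions equal one. Apart from ancillary variables, an observation consists of $U$ and $(x,y)=(D_1X',D_0Y')$.

Let $p_v$ be the density of $(x,y)$ when $\xi(U)=v$, and put $\bar p=Ep_{\xi(u)}$. This density does not depend on $u$. Direct integration of exponential and normal densities gives $\chi^2(p_v,p_{v'})\le C\delta^2$ for $|v|,|v'|\le M$. By convexity, $\chi^2(p_v,\bar p)\le C\delta^2$.

Let $P^\circ$ be the law under which $(x,y)\sim\bar p$ independently of $U$. Let $\bar P_n$ be the law of the whole sample when a single $\xi$ is drawn at random. With $\Delta_i=p_{\xi(U_i)}(x_i,y_i)/\bar p(x_i,y_i)-1$,
$$\frac{d\bar P_n}{d(P^\circ)^n}=\sum_{I\subset\{1,\dots,n\}}E_\xi\prod_{i\in I}\Delta_i.$$
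Given the $U_i$, the terms are orthogonal, and the term for $I$ has second moment at most $(C\delta^2)^{|I|}$. That term vanishes unless each $U_i$, $i\in I$, has a neighbour indexed by another member of $I$.

If this happens and $|I|=j$, then at least $j/2$ members have a neighbour of smaller index, or at least $j/2$ have one of larger index. Exposing the $U_i$ in order bounds the probability by $2^{j+1}(4j/H)^{j/2}$. Using $\binom nj\le(en/j)^j$ and $n^2\delta^4/H\le c_1^4$, we get

$$\chi^2\{\bar P_n,(P^\circ)^n\}\le\sum_{j\ge2}\Big(\frac{Cn^2\delta^4}{jH}\Big)^{j/2}\le\sum_{j\ge2}(Cc_1^4)^{j/2}\le\frac14, \tag{26}$$

provided $c_1$ is small enough.

*Step 3.5 Prove (b).* Choose $J$ so large that $nH^{-sJ}\to0$. Take
$$D_1=\frac1{1+\delta\xi},\qquad D_0=1-\delta\xi+\frac{\delta^2}{1+\delta\xi}.$$
Divide these functions by their integrals, which are $1+O(\delta)$, and multiply $X_1$ and $Y$ by the corresponding integrals. The observations do not change. For small $c_1$ and large $n$, every realization belongs to $\mathcal P_s$ and has $\beta_0=0$.

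Given $\xi(U)=v$, the density of $x$ is $\pi_x(v)=(1+\delta v)e^{-(1+\delta v)x}$, and $E(y\mid x,v)=D_0$. Differentiation in $v$ verifies the identity
$$(D_0-1-\delta^2x)\,\pi_x(v)=\delta\{\pi_x'(v)-v\pi_x(v)\}.$$
Moment matching gives $E\{f'(\xi)-\xi f(\xi)\}=0$ for polynomials $f$ of degree less than $J$. On $[-M,M]$,
$$|\pi_x^{(J)}(v)|\le C\delta^J(1+x)^Je^{-x/2}.$$
Expand $\pi_x$ to degree $J-1$, average over $\xi$, and integrate the remainder over $x$. This shows that $\epsilon(x)=E^\circ(y\mid x)-1-\delta^2x$ satisfies
$$E^\circ|\epsilon(x)|\le C\delta^{J+1}=o(1/n).$$

Let $P'$ be obtained from $P^\circ$ by replacing $y$ with $y-\epsilon(x)$. Given $x$, the law of $y$ is a mixture of normal laws whose means and variances are $1+O(\delta)$. So the total variation distance between $P'$ and $P^\circ$ is at most $CE^\circ|\epsilon(x)|=o(1/n)$.

Under $P'$, the variable $U$ is independent of all the others, and
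$$E(\tilde Y\mid\tilde X,Z)=(1+Z_1)(1+\delta^2x)=\delta^2\tilde X_1+1+Z_1.$$
Conditions (A1)–(A3) hold for large $n$, with constants depending only on $p$ and $q$. Thus $P'\in\mathcal P_s$, with $D\equiv\mathbf 1$ and $\beta_{0,1}=\delta^2$.

By (26), the total variation distance between $\bar P_n$ and $(P')^n$ is eventually at most $1/2$. Under one of these two laws, any estimator of $\beta_{0,1}$ therefore errs by at least $\delta^2/2$ with probability at least $1/4$. The law $\bar P_n$ is an average of sample laws from $\mathcal P_s$, and $\delta^2\asymp r_n$. This proves (b).

*Step 3.6 Prove (c).* Since $\mathcal P_{1/4}\subset\mathcal P_s$, it suffices to take $s=1/4$. Then $H=n$ and $\delta=c_1n^{-1/4}$. Use $D_0=D_1=1+\delta\xi$. These functions have mean exactly one, so every realization has latent law $Q$.

Let $P_0$ be the undistorted law, and let $p_0$ be its density of $(x,y)$. Near one, the likelihood ratio is twice continuously differentiable in $L^2(p_0)$ as a function of the common scale. Since $E\xi(u)=0$, we get $\chi^2(\bar p,p_0)=O(\delta^4)=O(1/n)$. Hence $\chi^2\{(P^\circ)^n,P_0^n\}$ is bounded. Together with (26), this shows that $\bar P_n$ is contiguous to $P_0^n$.

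At $Q$ we have $B=0$, and the first coordinate of $\mathcal I\varphi$ is $(X'-1)(Y'-1)$. Suppose $\tilde\gamma$ satisfies (10) uniformly, and consider the first coordinate of $\sqrt n\,\mathcal I(\tilde\gamma-\gamma_0)$.

Under $P_0^n$ it equals $n^{-1/2}\sum(x_i-1)(y_i-1)+o_P(1)$. By contiguity, the same holds under the mixture. By uniformity, under the mixture it also equals $n^{-1/2}\sum(X_i'-1)(Y_i'-1)+o_P(1)$. The difference of the two normalized sums must therefore tend to zero in probability.

Given $\xi$ and the $U_i$, the differences of the summands are independent, with means $\delta^2\xi(U_i)^2$ and variances $O(\delta^2)$. The difference of the normalized sums is thus
$$\frac{c_1^2}n\sum_{i=1}^n\xi(U_i)^2+o_P(1).$$
The leading term is bounded and has expectation $c_1^2>0$, so it does not tend to zero in probability. This contradiction proves (c). □

## References

Aronow, P. M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

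Bickel, P. J. (1982). On adaptive estimation. *The Annals of Statistics, 10*, 647–671.

Bickel, P. J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A, 50*, 381–393.

Carroll, R. J., Fan, J., Gijbels, I., Wand, M. P. (1997). Generalized partially linear single-index models. *Journal of the American Statistical Association, 92*, 477–489.

Cui, X., Guo, W., Lin, L., Zhu, L. (2009). Covariate-adjusted nonlinear regression. *The Annals of Statistics, 37*, 1839–1870.

Delaigle, A., Hall, P., Zhou, W.-X. (2016). Nonparametric covariate-adjusted regression. *The Annals of Statistics, 44*, 2190–2220.

Huber, P. J. (1964). Robust estimation of a location parameter. *The Annals of Mathematical Statistics, 35*, 73–101.

Hwang, J. T. (1986). Multiplicative errors-in-variables models with applications to recent data released by the U.S. Department of Energy. *Journal of the American Statistical Association, 81*, 680–688.

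Liang, H., Härdle, W., Carroll, R. J. (1999). Estimation in a semiparametric partially linear errors-in-variables model. *The Annals of Statistics, 27*, 1519–1535.

Liang, H., Liu, X., Li, R., Tsai, C. L. (2010). Estimation and testing for partially linear single-index models. *The Annals of Statistics, 38*, 3811–3836.

Ma, Y., Zhu, L. (2013). Doubly robust and efficient estimators for heteroscedastic partially linear single-index models allowing high dimensional covariates. *Journal of the Royal Statistical Society, Series B, 75*, 305–322.

Robins, J., Li, L., Tchetgen, E., van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and statistics: Essays in honor of David A. Freedman* (pp. 335–421). Institute of Mathematical Statistics.

Şentürk, D., Müller, H.-G. (2005). Covariate-adjusted regression. *Biometrika, 92*, 75–89.

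Şentürk, D., Müller, H.-G. (2006). Inference for covariate adjusted regression via varying coefficient models. *The Annals of Statistics, 34*, 654–679.

Shen, Y., Gao, C., Witten, D., Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics, 48*, 3589–3618.

van der Vaart, A. W. (1998). *Asymptotic statistics*. Cambridge: Cambridge University Press.

Wang, L., Brown, L. D., Cai, T. T., Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics, 36*, 646–664.

Xia, Y., Härdle, W. (2006). Semi-parametric estimation of partially linear single-index models. *Journal of Multivariate Analysis, 97*, 1162–1184.

Yatchew, A. (1997). An elementary estimator of the partial linear model. *Economics Letters, 57*, 135–143.

Zhang, J. (2019). Partial linear models with general distortion measurement errors. *Electronic Journal of Statistics, 13*, 5360–5414.

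Zhang, J. (2021). Estimation and variable selection for partial linear single-index distortion measurement errors models. *Statistical Papers, 62*, 887–913.

Zhang, J., Lin, B., Feng, Z. (2020). Conditional absolute mean calibration for partial linear multiplicative distortion measurement errors models. *Computational Statistics & Data Analysis, 141*, 77–93.

Zhang, J., Yang, Y., Li, G. (2020). Logarithmic calibration for multiplicative distortion measurement errors regression models. *Statistica Neerlandica, 74*, 462–488.

Zhang, J., Yu, Y., Zhu, L.-X., Liang, H. (2013). Partial linear single index models with distortion measurement errors. *Annals of the Institute of Statistical Mathematics, 65*, 237–267.

Zhang, J., Zhou, Y. (2020). Calibration procedures for linear regression models with multiplicative distortion measurement errors. *Brazilian Journal of Probability and Statistics, 34*, 519–536.
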